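# How Often Must Structural Data Be Fused in Decoupled Kalman Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled local filters let a sensor network fuse its measurements only when an estimate is wanted. If the sensors vary in time, however, their information matrices (the structural data) must still be fused at every sample. We ask how often this is necessary when the sensors vary arbitrarily, independently of the noises, under a known bound on their total information matrix. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the signal-to-noise eigenvalues of the state trajectory under that bound, and let $K(\lambda)=1+\lambda^2/(4+4\lambda)$. We give decoupled filters whose error covariance is at most $K(\lambda_{n+1})$ times the centralized one, using $n$ exact structural fusions before the final one. No stability or observability is assumed. The same factor is a lower bound for two nodes exchanging $n$ real numbers, provided the state also contains an unknown constant sensed with arbitrary gains, and the messages are continuous in the sensor parameters and linear in the measurements. We also bound the number of bits used by arbitrary interactive protocols. Without the added constant, for every finely sampled continuous-time plant of relative degree $r$ on a fixed interval, the least worst-case relative excess error with $n$ such real messages has exact order $n^{-4r}$.

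## 1 Introduction

In a sensor network, sending a measurement often costs much more than taking it. Distributed Kalman filters therefore try to approach the accuracy of the centralized filter with little communication. Marelli, Sui and Fu [1] divide this communication into two parts. *Signal fusion* combines measurements, and *structural data fusion* combines the parameters of the measurement equations. In their method each node runs a filter driven only by its own measurements, and the outputs add up to the centralized estimate. Signals are fused only on request, and errors in that fusion need not affect later estimates.

For moving or intermittent sensors this removes only one part of the traffic, because the structural data are still fused at every sample. In [1] this is kept cheap by supposing that they change slowly. We ask how rarely they can be fused when they change arbitrarily fast. The related methods fall into two categories.

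Methods in the first category are exact. Those of [1,2,3] require each node to know the global structural data of every sample. Augmented-state methods avoid this, but their messages grow with the number of samples since the last exchange [4]. In a related packet-loss setting, the optimal error cannot be reached with limited bandwidth [5].

Methods in the second category communicate less and accept a loss. They include tracklet fusion at a reduced rate (see [4]), filters that guess the remote models and later remove the bias [6], and event-based variants [7]. The worst-case degradation of a decentralized filter at a reduced rate is studied in [8]. As far as we know, none of these works gives a guarantee relative to the centralized filter for all plants and time-varying sensors, or a lower bound on the communication that a given accuracy requires.

We obtain both. The number of structural fusions needed for a covariance within a factor $1+\varepsilon$ is at most the number of signal-to-noise eigenvalues above $2\sqrt\varepsilon$. This is at most $1+\varepsilon^{-1/2}$ per nat of information that the sensors can collect, whatever the sampling rate (Theorem 1). If the plant is augmented by an unknown constant sensed with arbitrary gains, the same eigenvalues bound the communication of two-node protocols from below (Theorem 2). For continuous linear protocols, the two bounds differ essentially only by the size of one structural message. For finely sampled continuous-time plants, we find the exact exponent without any augmentation (Theorem 3).

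Several ingredients are borrowed. Our local summaries are the linear-Gaussian case of the inducing states and tied sites used for Markovian Gaussian processes [9,10]. Sparse approximations have known Kullback–Leibler bounds [11] and multiplicative bounds on their reported variances [12]. Bounding the number of synchronizations by an information gain is familiar in bandit problems [12,13]. The function $K$ is the Kantorovich constant from the efficiency theory of least squares [14], and our count uses Dirichlet bracketing [15]. The lower bounds use the Borsuk–Ulam theorem as in [16], and an entropy argument in the spirit of work on distributed correlation estimation [17].

Section 2 states the problem and Section 3 reviews the two constructions on which we build. Section 4 gives the method, Section 5 the results and Section 6 their proofs. Section 7 contains an example and Section 8 concludes. The lemmas are proved in the Appendix.

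## 2 Problem description

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf I$ for the identity, $X^\dagger$ for the pseudoinverse, $\preceq$ for the semidefinite order and $\mathcal E$ for expectation. The symbols $\mathrm{col}$ and $\mathrm{diag}$ denote stacking and block-diagonal arrangement. For $\eta\ge0$, define the increasing functions
$$
\rho(\eta)=\frac{\eta}{2+\eta},\qquad K(\eta)=\frac1{1-\rho(\eta)^2}=1+\frac{\eta^2}{4(1+\eta)}.
$$

The state $x_t\in\mathbb R^N$ and the measurements of nodes $i=1,\dots,I$ satisfy
$$
x_t=Ax_{t-1}+w_t,\qquad y_t^i=C_t^ix_t+v_t^i. \tag{1}
$$
The vectors $x_1\sim\mathcal N(0,P)$, $w_t\sim\mathcal N(0,Q)$ and $v_t^i\sim\mathcal N(0,R_t^i)$ are independent, with $P,Q\succeq0$ and $R_t^i\succ0$. All nodes know $A$, $P$, $Q$ and $I$. The *sensors* $(C_t^i,R_t^i)$ form arbitrary deterministic sequences, known only to node $i$. The times at which estimates are requested are also deterministic. Put
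$$
\Psi_t^i=C_t^{i\top}(R_t^i)^{-1}C_t^i,\qquad \psi_t^i=C_t^{i\top}(R_t^i)^{-1}y_t^i,\qquad \Psi_t=\sum_{i=1}^I\Psi_t^i.
$$
An *envelope* is a sequence $\bar\Psi_t\succeq\Psi_t$ known to all nodes. A *fusion* gives every node the exact sum of one local quantity per node, for instance over a spanning tree.

Let $\Sigma_{T|T}$ be the error covariance of the centralized Kalman filter at time $T$. The *loss* of an estimator $\check x_T$ on a class of sensors is the least $\kappa\ge1$ such that
$$
\mathcal E\{(x_T-\check x_T)(x_T-\check x_T)^\top\}\preceq\kappa\,\Sigma_{T|T}
$$
for every member of the class. The comparison is always with the filter that knows the actual sensors.

For a sequence $\Theta_t\succeq0$, let $\lambda_1(\Theta)\ge\lambda_2(\Theta)\ge\cdots$ be the eigenvalues, padded with zeros, of the covariance of $\mathrm{col}(\Theta_1^{1/2}x_1,\dots,\Theta_T^{1/2}x_T)$. Define
$$
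n_T(\eta,\Theta)=\#\{j:\lambda_j(\Theta)>\eta\},\qquad \mathcal I_T(\Theta)=\frac12\sum_j\log(1+\lambda_j(\Theta)).
$$
Thus $\mathcal I_T(\Psi)$ is the mutual information between the trajectory and the measurements up to time $T$. Our problem is to relate the loss to the number of structural fusions.

## 3 Overview of available methods

### 3.1 Decoupled local filters

The centralized estimate is the sum of the outputs of the local filters
$$
\xi_{t|t}^i=(\mathbf I-\Sigma_{t|t}\Psi_t)A\xi_{t-1|t-1}^i+\Sigma_{t|t}\psi_t^i \tag{2}
$$
of [1]. No remote measurement enters (2), but every $\Psi_t$ does.

### 3.2 Augmented and inducing states

A node can describe a block of its measurements by their likelihood as a function of all the states in the block [4]. Such descriptions combine exactly, but their size is proportional to the block length. In [9,10], the interior states are instead interpolated from the two end states, so that the description has a fixed size.

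### 3.3 What remains to be determined

Interpolation discards a part of the trajectory that all nodes observe, and it does so in every block. We must show that the resulting errors do not accumulate, decide how long the blocks may be, and find out whether another scheme could do much better.

## 4 Proposed distributed method

We divide time into consecutive *epochs*. Consider an epoch $\{s,\dots,t\}$ and let $d_u=x_u-A^{u-s}x_s$. Its covariance is $W_{u-s}$, where $W_l=\sum_{j=0}^{l-1}A^jQ(A^j)^\top$. Put
$$
z=\mathrm{col}(x_s,d_t),\qquad H_l=[A^l,\ \mathbf I],\qquad U_l=\mathrm{diag}(\mathbf I,\ W_{l-1}A^\top W_l^\dagger).
$$
The process $d$ is Markov, and $\mathcal E\{d_u\mid d_{u+1}\}=W_{u-s}A^\top W_{u-s+1}^\dagger d_{u+1}$. Hence, for $s\le u\le t$,
$$
x_u=G_uz+\beta_u^{s,t},\qquad G_u=H_{u-s}U_{u-s+1}\cdots U_{t-s},\qquad \beta_u^{s,t}=d_u-\mathcal E\{d_u\mid d_t\}. \tag{3}
$$
We call $\beta^{s,t}$ the *bridge*. It vanishes at $s$ and $t$, is a function of $w_{s+1},\dots,w_t$, and is independent of $d_t$. Let $B_{s,t}$ be its covariance. The *load* of the epoch is
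$$
\ell_{s,t}(\Theta)=\big\|B_{s,t}^{1/2}\,\mathrm{diag}(\Theta_s,\dots,\Theta_t)\,B_{s,t}^{1/2}\big\|.
$$
It is monotone and subadditive in $\Theta$, and it depends only on those $\Theta_u$ with $s<u<t$.

Fix a tolerance $\eta\ge0$. An epoch that starts at $s$ ends at the first $t$ at which an estimate is requested or the chosen one of the following rules fires.

- **Rule E (envelope):** $\ell_{s,t+1}(\bar\Psi)>\eta$. Every node can evaluate this in advance.
- **Rule L (local):** $\ell_{s,t+1}(\Psi^i)>\eta/I$ for some $i$. Node $i$ can evaluate this at time $t$, and then broadcasts a flag. No envelope is needed.

**Algorithm 1.** Set $s=1$, $\Pi_{1|0}=P$ and $\xi_{1|0}^i=0$. At time $t$, with $l=t-s$, node $i$ does the following.

1. **Accumulation.** Compute
$$
J_t^i=U_l^\top J_{t-1}^iU_l+H_l^\top\Psi_t^iH_l,\qquad q_t^i=U_l^\top q_{t-1}^i+H_l^\top\psi_t^i,
$$
omitting the first terms if $l=0$. If the epoch does not end at $t$, skip the remaining steps.

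2. **Structural data fusion.** Obtain $J=\sum_iJ_t^i$.

3. **Update.** With $\Omega=\mathrm{diag}(\Pi_{s|s-1},W_l)$ and $\bar\xi^i=\mathrm{col}(\xi_{s|s-1}^i,0)$, compute
$$
V=\Big(\mathbf I+\frac{\Omega J}{1+\eta}\Big)^{-1}\Omega,\qquad
\xi_{t|t}^i=H_l\Big(\bar\xi^i+V\,\frac{q_t^i-J\bar\xi^i}{1+\eta}\Big),\qquad \Pi_{t|t}=H_lVH_l^\top.
$$

4. **Signal fusion.** If an estimate is requested, obtain $\check x_t=\sum_i\xi_{t|t}^i$.

5. **Prediction.** Set $\xi_{t+1|t}^i=A\xi_{t|t}^i$, $\Pi_{t+1|t}=A\Pi_{t|t}A^\top+Q$ and $s=t+1$.

**Remark.** A structural fusion involves $N(2N+1)$ numbers per node, and a signal fusion involves $N$. The result of Step 4 is never reused, so errors in it do not propagate. Under Rule E, Step 1 uses no remote information. During a network interruption, the nodes can therefore queue one pair $(J_t^i,q_t^i)$ per epoch and later obtain exactly the same estimates.

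## 5 Accuracy and communication analysis

Our first result bounds the loss of Algorithm 1 and the number of its structural fusions.

**Theorem 1.** *Run Algorithm 1 with Rule E and a valid envelope, or with Rule L. At every time $T$ at which an estimate is requested,*
$$
\mathrm{Cov}(x_T-\check x_T)\preceq K(\eta)\Sigma_{T|T},\qquad \mathrm{Cov}(x_T-\check x_T)\preceq\Pi_{T|T}\preceq(1+\eta)\Sigma_{T|T}. \tag{4}
$$
*Before time $T$, Rule E fires at most $n_T(\eta,\bar\Psi)$ times, and Rule L at most $n_T(\eta/I,\Psi)$ times. In particular, $\eta=2\sqrt\varepsilon>0$ gives loss at most $1+\varepsilon$, and these counts are then at most*
$$
(1+\varepsilon^{-1/2})\,\mathcal I_T(\bar\Psi)\qquad\text{and}\qquad(1+I\varepsilon^{-1/2})\,\mathcal I_T(\Psi),
$$
*respectively.*

**Remark.** The factors in (4) do not depend on the horizon, the dimensions or the plant. The plant may be unstable and the sensors may switch on and off at every sample. The second part of (4) says that the covariance computed by the nodes is a valid error bound.

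For the lower bounds we consider two nodes. Each knows its own sensors and measurements for all of $1,\dots,T$ before communication starts. At the end, node 1 outputs any measurable function of what it knows.

**Definition.** A *linear protocol of cost $n$* consists of $n$ real messages, with a fixed order of senders and types.

- A structural message is a continuous function of the sender's sensors and the earlier structural messages.
- A signal message is a linear combination of the sender's measurements and the earlier signal messages. Its coefficients are continuous functions of the sender's sensors and the earlier structural messages.

A *digital protocol of cost $n$* is any interactive protocol, possibly with shared randomness, that exchanges at most $n$ bits.

Algorithm 1, run by two nodes with $n$ epochs fixed in advance, is a linear protocol of cost $2nN(2N+1)+N$.

Fix any plant, horizon and envelope, and write $\lambda_j=\lambda_j(\bar\Psi)$. Let $b\sim\mathcal N(0,1)$ be a constant independent of everything else, such as a calibration parameter. The *augmented class* has state $\mathrm{col}(x_t,b)$ and consists of all sensors
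$$
y_t^i=C_t^ix_t+f_t^ib+v_t^i,\qquad i=1,2,
$$
with $\Psi_t\preceq\bar\Psi_t$ and arbitrary vectors $f_t^i$. Here $\Psi_t$ is still formed from $C_t^i$ and $R_t^i$ alone.

**Theorem 2.** *On the augmented class, with one estimate requested at time $T$, the following hold for all $n\ge0$ and $\eta>0$.*

*(a) Algorithm 1 attains loss at most $K(\lambda_{n+1})$ with at most $n$ structural fusions before the one at time $T$.*

*(b) Every linear protocol of cost $n$ has loss at least $K(\lambda_{n+1})$.*

*(c) Every digital protocol with loss at most $K(\eta)$ has cost at least*
$$
\sum_{j:\lambda_j>\eta}\log_2\frac{\rho(\lambda_j)}{\rho(\eta)}.
$$

**Remark.** Part (a) counts fusions, whereas (b) counts numbers. Together they place the least cost of a linear protocol with loss at most $K(\eta)$ between $n_T(\eta,\bar\Psi)$ and $O(N^2)\,(n_T(\eta,\bar\Psi)+1)$. This holds for each plant separately. Some memory in the state is necessary for (b), since for $A=0$ only the last sample matters. The constant $b$ supplies that memory.

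The next result needs no augmentation. Consider the plant
$$
dx(\theta)=A_cx(\theta)\,d\theta+B_c\,d\mathsf w(\theta),\qquad 0\le\theta\le1,
$$
where $\mathsf w$ is a standard Wiener process and $x(0)$ is an independent centered Gaussian vector. Let $x_t=x(t/T)$ and $\bar\Psi_t=D^\top D/T$. Suppose that $DA_c^{r-1}B_c\ne0$ for some $r\ge1$. The least such $r$ is the *relative degree*.

**Theorem 3.** *There are $c_1,c_2>0$, depending only on the continuous-time plant and $D$, such that the following hold at time $T$ on the class $\Psi_t\preceq\bar\Psi_t$, for every $n\ge1$.*

*(a) For every $T$, Algorithm 1 with at most $n$ epochs fixed in advance and a suitable $\eta$ has loss at most $1+c_2n^{-4r}$.*

*(b) For all sufficiently large $T$, every two-node linear or digital protocol of cost $n$ has loss at least $1+c_1n^{-4r}$.*

**Remark.** For a fixed plant and fine sampling, the least cost of a linear protocol with loss $1+\varepsilon$ is thus of order $\varepsilon^{-1/(4r)}$. The order is $\varepsilon^{-1/4}$ for nonsingular process noise. It is $\varepsilon^{-1/8}$ for a nearly-constant-velocity target with position sensors.

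## 6 Proofs of the main results

We first state the tools for the upper bounds and for the lower bounds, and then prove the theorems.

### 6.1 Estimation with a mismatched covariance

The following is a form of the Kantorovich–Wielandt inequality; compare [14].

**Lemma 4.** *Let $x$ and $Y$ be linear functions of a vector $\omega\sim\mathcal N(0,\mathbf I)$, and let $\Sigma=\mathrm{Cov}(x\mid Y)$. Let the linear estimator $\check x$ and the matrix $\Pi$ be the conditional mean and covariance computed as if $\omega\sim\mathcal N(0,\Xi)$, where $\mathbf I\preceq\Xi\preceq(1+\eta)\mathbf I$. Then, under the true law,*
$$
\mathrm{Cov}(x-\check x)\preceq K(\eta)\Sigma,\qquad\mathrm{Cov}(x-\check x)\preceq\Pi\preceq(1+\eta)\Sigma.
$$

### 6.2 Properties of the bridges

When the loads are at most $\eta$, Algorithm 1 turns out to be the exact filter for a model that differs from (1) only in its measurement noise covariance. Lemma 4 can then be applied once to the whole horizon, which is why errors do not accumulate.

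**Lemma 5.** *For any deterministic division into epochs with $\ell_{s,t}(\Psi)\le\eta$ in every epoch, (4) holds at the end of every epoch.*

**Lemma 6.** *If $m$ disjoint intervals $\{s_k,\dots,t_k\}\subseteq\{1,\dots,T-1\}$ satisfy $\ell_{s_k,t_k+1}(\Theta)>\eta$, then $m\le n_T(\eta,\Theta)$.*

### 6.3 Test families

Consider two-node sensors indexed by $\sigma\in\mathcal D\subseteq\mathbb R^M$. Those of node 1 depend continuously on $\sigma$, and those of node 2 are fixed. Let $y^i$ stack the measurements of node $i$. Let $\zeta$ be a scalar linear function of the final state, and let $e$ be the error of its centralized estimate.

We call this a *test family* if there are independent random elements $\omega$ and $u\sim\mathcal N(0,\mathbf I)$, not depending on $\sigma$, with two properties.

1. For a fixed matrix $\Gamma\succ0$, both $\zeta$ and $y^2-\Gamma^{1/2}u$ are functions of $\omega$. Also, $y^1$ is a function of $(\sigma,\omega)$.
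2. We have $\mathrm{Var}\,e>0$. For some function $e_0$, positive function $\tau$, vector $h_0$ and matrix $L$ of full column rank,
$$
\frac{e}{\sqrt{\mathrm{Var}\,e}}=e_0(\sigma,\omega)+\frac{(h_0+L\sigma)^\top u}{\sqrt{\tau(\sigma)}}. \tag{5}
$$

Thus the optimal estimate contains an inner product of a vector known to node 1 with a vector seen only by node 2.

**Lemma 7.** *Suppose that a protocol of cost $n$ has loss at most $\kappa$ on a test family, and let $\gamma=1-1/\kappa$.*

*(a) If the protocol is linear, the image of any odd continuous map from the unit sphere of $\mathbb R^{n+1}$ into $\mathcal D$ contains a point $\sigma$ with $\gamma\,\tau(\sigma)\ge\|L\sigma\|^2$.*

*(b) If the protocol is digital, and $\sigma$ is a random point of $\mathcal D$ with bounded density, finite variance and differential entropy $\mathsf h(\sigma)$, then*
$$
\gamma\,\mathcal E\{\tau(\sigma)\}\ge M\,\frac{\exp(2\mathsf h(\sigma)/M)}{2\pi\mathrm e}\,\det(L^\top L)^{1/M}\,2^{-2n/M}.
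$$

### 6.4 Proofs of the theorems

**Proof of Theorem 1.** If an epoch $\{s,\dots,t\}$ has $t=s$, its load is zero. Otherwise the rule did not fire at $t-1$. Under Rule E this gives $\ell_{s,t}(\Psi)\le\ell_{s,t}(\bar\Psi)\le\eta$. Under Rule L it gives $\ell_{s,t}(\Psi)\le\sum_i\ell_{s,t}(\Psi^i)\le\eta$. The epochs do not depend on the noises, so Lemma 5 yields (4).

When Rule E fires, $\ell_{s,t+1}(\bar\Psi)>\eta$. When Rule L fires, $\ell_{s,t+1}(\Psi)>\eta/I$ by monotonicity. Lemma 6 gives the two counts. Finally, $K(2\sqrt\varepsilon)\le1+\varepsilon$, and the inequality $\log(1+\eta)\ge2\eta/(2+\eta)$ gives
$$
n_T(\eta,\Theta)\le\frac{2\mathcal I_T(\Theta)}{\log(1+\eta)}\le\Big(1+\frac2\eta\Big)\mathcal I_T(\Theta).\qquad\square
$$

**Proof of Theorem 2.** The bridge of $b$ is zero, so the loads in the augmented model do not depend on the $f_t^i$. Use the epochs given by Rule E for the original plant, with $\eta=\lambda_{n+1}$. Part (a) follows by applying Lemma 5 to the augmented model and Lemma 6 to the original one.

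For the lower bounds, let $Z=\mathrm{col}((\bar\Psi_t/2)^{1/2}x_t)_{t\le T}$. Its covariance $S$ has eigenvalues $s_j=\lambda_j/2$ and orthonormal eigenvectors $o_j$. For every $f\in\mathbb R^{NT}$, the sensors
$$
y^1=Z+fb+v^1,\qquad y^2=Z+v^2,
$$
with unit noise covariances, belong to the class. Take $\zeta=b$, $\nu=Z+v^1$ and $\omega=(b,\nu)$. Regressing $y^2$ on $\nu$ gives
$$
y^2=F\nu+\Gamma^{1/2}u,\qquad F=S(\mathbf I+S)^{-1},\qquad\Gamma=\mathbf I+F,
$$
with $u\sim\mathcal N(0,\mathbf I)$ independent of $\omega$.

Put $h=\Gamma^{-1/2}Ff$. The data are equivalent to the two observations
$$
y^1=fb+\nu,\qquad \Gamma^{-1/2}(y^2-Fy^1)=-hb+u,
$$
whose noises are independent. Hence $\mathrm{Var}\,e=1/\tau$, where
$$
\tau=1+f^\top(\mathbf I+S)^{-1}f+\|h\|^2,
$$
and the part of $e$ that depends on $u$ is $h^\top u/\tau$.

For any $M$ with $\lambda_M>0$, set
$$
f=\sum_{j=1}^M\sigma_j\sqrt{\frac{1+2s_j}{1+s_j}}\;o_j,\qquad\sigma\in\mathbb R^M.
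$$
Since $s_j/(1+s_j)=\rho(\lambda_j)$, substitution gives
$$
h=L\sigma=\sum_{j=1}^M\rho(\lambda_j)\sigma_jo_j,\qquad\tau(\sigma)=1+\|\sigma\|^2.
$$
This is a test family with $h_0=0$.

Part (b) is trivial if $\lambda_{n+1}=0$. Otherwise take $M=n+1$ and apply Lemma 7(a) to the sphere of radius $a$. We obtain $\gamma(1+a^2)\ge\rho(\lambda_{n+1})^2a^2$. Letting $a\to\infty$ gives $\kappa\ge K(\lambda_{n+1})$.

For (c), we may suppose that $M=n_T(\eta,\bar\Psi)\ge1$. Lemma 7(b), with $\sigma\sim\mathcal N(0,a^2\mathbf I)$ and $\gamma=\rho(\eta)^2$, gives
$$
\rho(\eta)^2(1+Ma^2)\ge Ma^2\Big(\prod_{j=1}^M\rho(\lambda_j)\Big)^{2/M}2^{-2n/M}.
$$
Let $a\to\infty$ and take logarithms. $\square$

**Proof of Theorem 3.** The constants $c_3,c_4,\dots$ below are positive and depend only on the plant and $D$.

For (a), use epochs of $\lceil T/n\rceil$ samples, the last one possibly shorter. Then $(t-s)/T\le1/n$. We have $\mathrm{Cov}\,\beta_u^{s,t}\preceq W_{u-s}$ and $De^{A_c\theta}B_c=O(\theta^{r-1})$. Bounding the norm by the trace gives
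$$
\ell_{s,t}(\bar\Psi)\le\frac1T\sum_{u=s+1}^t\mathrm{tr}(DW_{u-s}D^\top)\le\frac1n\int_0^{1/n}\|De^{A_c\theta}B_c\|_{\mathrm F}^2\,d\theta\le c_3n^{-2r}.
$$
Apply Lemma 5 with $\eta=c_3n^{-2r}$.

We prove (b) in four steps.

*Step 1: the optimal weights.* Let $c^\top$ be a row of $D/\sqrt2$ with $c^\top A_c^{r-1}B_c\ne0$. Put $\zeta(\theta)=c^\top x(\theta)$ and $\zeta=\zeta(1)$, so that $\mathrm{Var}\,\zeta>0$. Let $\bar v=\max_\theta\mathrm{Var}\,\zeta(\theta)$. The vector $Z$ with entries $Z_t=T^{-1/2}\zeta(t/T)$ has a covariance $S$ with $S_{tt}\le\bar v/T$ and $\|S\|\le\bar v$.

For $a_t\in[0,1]$, the sensors
$$
y_t^1=\sqrt{a_t}\,Z_t+v_t^1,\qquad y_t^2=Z_t+v_t^2,
$$
with unit noise variances, belong to the class. Suppose that $g$ solves
$$
g+S(\mathbf I+\mathrm{diag}(a))g=\mathrm{Cov}(Z,\zeta). \tag{6}
$$
Then $e=\zeta-\sum_tg_t(\sqrt{a_t}\,y_t^1+y_t^2)$ satisfies $\mathrm{Cov}(Z,e)=g$ and is uncorrelated with $y^1$ and $y^2$. It is therefore the centralized error.

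Let $g^0$ and $e^0$ correspond to $a_t\equiv1/2$. The measurement noises alone give $\mathrm{Var}\,e^0\ge\frac32\|g^0\|^2$. The estimate has variance at most $(\frac94\bar v+\frac32)\|g^0\|^2$. These two variances add up to $\mathrm{Var}\,\zeta$, so
$$
\mathrm{Var}\,e^0\ge2\mu,\qquad \mu=\frac{\mathrm{Var}\,\zeta}{4+3\bar v}.
$$
Since $\mathrm{Cov}(\zeta,e^0)=\mathrm{Var}\,e^0\le\bar v$, we also have
$$
\big|\sqrt T\,g_t^0-\mathrm{Var}\,e^0\big|^2\le\bar v\,\mathrm{Var}\big(\zeta(t/T)-\zeta(1)\big).
$$
By mean-square continuity there is a $\delta\in(0,1]$, independent of $T$, such that $g_t^0\ge\mu T^{-1/2}$ on the window $t/T\ge1-\delta$.

*Step 2: an affine parametrization.* Let $\alpha=\mu/(2+\bar v)$ and $F=(\mathbf I+\frac32S)^{-1}S$. For $\phi\in\mathbb R^T$ supported in the window, with $\|\phi\|_\infty\le\alpha T^{-1/2}$, define
$$
g=g^0-F\phi,\qquad a_t=\tfrac12+\phi_t/g_t\ \text{ in the window},\qquad a_t=\tfrac12\ \text{ elsewhere}.
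$$
Since $0\preceq F\preceq S$, every entry of $F$ has modulus at most $\bar v/T$. In the window, therefore,
$$
g_t\ge(\mu-\bar v\alpha)T^{-1/2}=2\alpha T^{-1/2}.
$$
So $a_t$ lies in $[0,1]$ and depends continuously on $\phi$. Substitution shows that (6) holds.

Take $\omega=(x(\cdot),v^1)$, $u=v^2$ and $\Gamma=\mathbf I$. If $\phi$ is a linear function of $\sigma$, then (5) holds with
$$
h_0=-g^0,\qquad L\sigma=F\phi,\qquad\tau=\mathrm{Var}\,e\in(0,\bar v].
$$

*Step 3: the choice of $\phi$.* Let $\chi$ be the characteristic polynomial of $A_c$. The row polynomial $\nu(p)=c^\top\mathrm{adj}(p\mathbf I-A_c)B_c$ has degree exactly $N-r$. With $\partial=d/d\theta$, the state equation implies $\chi(\partial)\zeta(\cdot)=\nu(\partial)\dot{\mathsf w}$ in the sense of distributions. Thus, for smooth $\varphi$ compactly supported in $(0,1)$,
$$
\int_0^1(\chi(-\partial)\varphi)(\theta)\,\zeta(\theta)\,d\theta=\int_0^1(\nu(-\partial)\varphi)(\theta)\,d\mathsf w(\theta). \tag{7}
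$$
Fix one such $\varphi\ne0$. For an integer $M$, put $\Delta=\delta/M$ and
$$
\varphi_j(\theta)=\Delta^N\varphi\Big(\frac{\theta-1}{\Delta}+j\Big),\qquad f_j=\chi(-\partial)\varphi_j,\qquad j=1,\dots,M.
$$
The $f_j$ have disjoint supports in $(1-\delta,1)$, and $|f_j|\le c_4$. By (7), the variables $\int f_j(\theta)\zeta(\theta)\,d\theta$ are independent. As $M\to\infty$, their common variance is
$$
\big(\|c^\top A_c^{r-1}B_c\|^2\,\|\varphi^{(N-r)}\|_{L^2}^2+o(1)\big)\Delta^{2r+1}.
$$
It is therefore at least $c_5M^{-2r-1}$ for all $M\ge M_0$, for some constant $M_0$.

Take $M=\max\{2n,M_0\}$, $\mathcal D=[-1,1]^M$ and
$$
\phi_t=\frac{\alpha}{c_4\sqrt T}\sum_{j=1}^M\sigma_jf_j(t/T).
$$
This $\phi$ is admissible in Step 2. The coefficients of the quadratic forms $\phi^\top S\phi$ and $\|\phi\|^2$ in $\sigma$ are Riemann sums of continuous functions. Hence, for all sufficiently large $T$ and all $\sigma$,
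$$
\phi^\top S\phi\ge c_6M^{-2r-1}\|\sigma\|^2,\qquad\|\phi\|^2\le2\alpha^2M^{-1}\|\sigma\|^2.
$$
Using $\|F\phi\|\,\|\phi\|\ge\phi^\top F\phi\ge\phi^\top S\phi/(1+\frac32\bar v)$, we obtain
$$
\|L\sigma\|^2\ge c_7M^{-4r-1}\|\sigma\|^2. \tag{8}
$$
In particular, we have a test family.

*Step 4: the two kinds of protocol.* For a linear protocol, regard a unit vector of $\mathbb R^{n+1}$ as the coefficients of a polynomial $p$ of degree at most $n$. Let $\sigma_j$ be $k_0\,p(j)$ clipped to $[-1,1]$. This map is odd and continuous.

The $(M-n)$-th largest of $|p(1)|,\dots,|p(M)|$ is positive and continuous on the sphere. For large $k_0$, at least $M-n\ge M/2$ coordinates of $\sigma$ therefore equal $\pm1$ at every point of the sphere. Lemma 7(a) and (8) give $\gamma\bar v\ge c_7M^{-4r}/2$.

For a digital protocol, let $\sigma$ be uniform on $\mathcal D$. Lemma 7(b), (8) and $2n\le M$ give $\gamma\bar v\ge c_7M^{-4r}/(\pi\mathrm e)$.

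In both cases the claim follows from $\kappa-1\ge\gamma$ and $M\le(2+M_0)n$. $\square$

## 7 An example

Consider a scalar random walk, with $A=1$, $P=Q$ and a constant envelope. For $l=t-s\ge2$, the precision matrix of the interior of the bridge is $Q^{-1}\mathrm{tridiag}(-1,2,-1)$. The standard eigenvalue formulas give
$$
\ell_{s,t}(\bar\Psi)=\frac{Q\bar\Psi}{4\sin^2\frac{\pi}{2l}},\qquad\lambda_j=\frac{Q\bar\Psi}{4\sin^2\frac{(2j-1)\pi}{4T+2}}.
$$
The table evaluates these expressions for $Q\bar\Psi=10^{-4}$. At full sensing, the centralized filter then has a time constant of about 100 samples.

| $\eta$ | Guaranteed loss | Samples per epoch (Rule E) | $\lim_{T\to\infty}T/n_T(\eta,\bar\Psi)$ |
|---|---|---|---|
| 0.02 | 1.0001 | 45 | 44.4 |
| 0.2 | 1.0084 | 141 | 140.5 |
| 2 | 1.3334 | 445 | 444.3 |

One structural fusion every 141 samples thus costs less than one percent in error variance, however the sensors vary under the envelope. On the augmented class, any linear protocol with the same guarantee must asymptotically send at least one number every 140.5 samples.

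## 8 Conclusion

Decoupled local filters need neither slowly varying sensors nor structural fusion at every sample. For loss $K(\eta)$, one fusion per signal-to-noise eigenvalue above $\eta$ suffices, in addition to one per requested estimate. With an unknown constant in the state, every two-node linear protocol must send at least one number per such eigenvalue. For finely sampled continuous-time plants, the relative degree determines the optimal exponent.

We have not closed the factor of order $N^2$ between the upper and lower bounds on cost. We have also assumed exact structural fusions, so the bounds for digital protocols are lower bounds only.

## Appendix A. Proofs

**Proof of Lemma 4.** Fix a scalar linear function of $x$. Write the errors of its mismatched and optimal estimates as $p^\top\omega$ and $p_0^\top\omega$, and put $d=p-p_0$. Since $d^\top\omega$ is a linear function of $Y$, the two orthogonality principles give $p_0^\top d=0$ and $p^\top\Xi d=0$. Hence
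$$
\|d\|^2=p^\top d=p^\top\Big(\mathbf I-\frac{2}{2+\eta}\Xi\Big)d\le\rho(\eta)\|p\|\,\|d\|.
$$
It follows that $\|p_0\|^2=\|p\|^2-\|d\|^2\ge\|p\|^2/K(\eta)$. Since $p$ is optimal under $\Xi$, we also have
$$
\|p\|^2\le p^\top\Xi p\le p_0^\top\Xi p_0\le(1+\eta)\|p_0\|^2.\qquad\square
$$

**Proof of Lemma 5.** Whiten and stack the measurements of all nodes in an epoch as $Y=\mathcal CX+v$, where $X=\mathrm{col}(x_s,\dots,x_t)$. Then $\mathrm{Cov}\,v=\mathbf I$ and $\mathcal C^\top\mathcal C=\mathrm{diag}(\Psi_s,\dots,\Psi_t)$. The matrix $E=\mathcal CB_{s,t}\mathcal C^\top$ has norm $\ell_{s,t}(\Psi)\le\eta$.

Define an auxiliary model with the same state process. Its noise vectors $v$ are Gaussian, independent across epochs and of the state, with
$$
\mathrm{Cov}\,v=(1+\eta)\mathbf I-E.
$$
This covariance lies between $\mathbf I$ and $(1+\eta)\mathbf I$. By (3), with $G=\mathrm{col}(G_s,\dots,G_t)$,
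$$
Y=\mathcal CGz+(\mathcal C\beta^{s,t}+v).
$$
In the auxiliary model, the term in parentheses has covariance exactly $(1+\eta)\mathbf I$. It is independent of $z$ and all earlier measurements.

Suppose that, in this model, the law of $x_s$ given the earlier measurements is $\mathcal N(\sum_i\xi_{s|s-1}^i,\Pi_{s|s-1})$. This holds for $s=1$. The corresponding law of $z$ is then $\mathcal N(\sum_i\bar\xi^i,\Omega)$. Unrolling Step 1 gives
$$
J=(\mathcal CG)^\top\mathcal CG,\qquad\sum_iq_t^i=(\mathcal CG)^\top Y.
$$
Step 3, summed over $i$, is therefore the Gaussian update of $z$, followed by the map $x_t=H_{t-s}z$. Step 5 is the exact prediction, which completes the induction.

Thus $\sum_i\xi_{t|t}^i$ and $\Pi_{t|t}$ are the conditional mean and covariance in the auxiliary model. Apply Lemma 4, with $\omega$ stacking the normalized initial state, the normalized process noises and all the vectors $v$. $\square$

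**Proof of Lemma 6.** Let $X=\mathrm{col}(x_1,\dots,x_T)$. Let $\beta$ have $u$-th block $\beta_u^{s_k,t_k+1}$ if $s_k<u\le t_k$, and zero otherwise. These bridges depend on disjoint sets of process noises, so $\mathrm{Cov}\,\beta$ is block diagonal.

The vector $X-\beta$ is a linear function of $x_1$, the increments $x_{t_k+1}-A^{t_k+1-s_k}x_{s_k}$, and the process noises outside those sets. It is therefore independent of $\beta$, and $\mathrm{Cov}\,X\succeq\mathrm{Cov}\,\beta$.

Multiply on both sides by $\mathrm{diag}(\Theta_t^{1/2})$. The right-hand matrix has $m$ diagonal blocks of norm greater than $\eta$. By the min–max principle, the left-hand matrix has at least $m$ eigenvalues greater than $\eta$. $\square$

**Proof of Lemma 7.** Include any randomness of the protocol in $\omega$, and write $h=h_0+L\sigma$. Fix $\sigma$, and let $\tilde e$ be the protocol's error in estimating $\zeta$. Let $\mathcal G$ be any sigma-field with respect to which $\omega$ and the output are measurable. Then $\tilde e$ is $\mathcal G$-measurable.

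The error $e$ is independent of the measurements and the protocol's randomness, so $\mathcal E\{e\tilde e\}=\mathrm{Var}\,e$. By the Cauchy–Schwarz inequality,
$$
(\mathrm{Var}\,e)^2\le\mathcal E\{\tilde e^2\}\,\mathcal E\{\mathcal E\{e\mid\mathcal G\}^2\}\le\kappa\,\mathrm{Var}\,e\,\big(\mathrm{Var}\,e-\mathcal E\{\mathrm{Var}(e\mid\mathcal G)\}\big).
$$
With (5), this becomes
$$
\mathcal E\{\mathrm{Var}(h^\top u\mid\mathcal G)\}\le\gamma\,\tau(\sigma). \tag{9}
$$

(a) The structural messages form a continuous function $m(\sigma)\in\mathbb R^{n_1}$. Let the $n_2$ rows of $\Lambda(m)$ be the coefficients of $y^2$ in the signal messages of node 2. Then $n_1+n_2\le n$. By induction on the messages, everything known to node 1 is a function of $\sigma$, $\omega$ and $\Lambda\Gamma^{1/2}u$.

We may therefore let $\mathcal G$ be generated by $\omega$ and $\Lambda\Gamma^{1/2}u$. The left side of (9) is then $\|\mathcal Ph\|^2$, where $\mathcal P$ is the orthogonal projector onto $\ker(\Lambda\Gamma^{1/2})$.

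The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ takes equal values at some antipodal pair. Apply it to the given odd map followed by
$$
\sigma\mapsto\big(m(\sigma),\ \Lambda(m(\sigma))\Gamma^{1/2}L\sigma\big).
$$
We obtain a $\sigma$ with $m(\sigma)=m(-\sigma)$ and $\Lambda\Gamma^{1/2}L\sigma=0$. The points $\pm\sigma$ have the same projector, and for them $\mathcal Ph=\mathcal Ph_0\pm L\sigma$. One of these two vectors has norm at least $\|L\sigma\|$, and (9) gives the claim.

(b) Draw $\sigma$ independently of $(\omega,u)$. Let $\mathsf m$ be the transcript, and use (9) with $\mathcal G$ generated by $(\omega,\mathsf m)$.

Fix $\omega$. The input of node 1 is now a function of $\sigma$, and that of node 2 is a function of $u$. Each transcript corresponds to a product set of inputs, so $\sigma$ and $u$ are independent given $\mathsf m$. Write $u'=L^\top u$, and let $\mathsf h_{\mathsf m}$ be the differential entropy of $(\sigma,u')$ given the value of $\mathsf m$. Then
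$$
\begin{aligned}
\mathcal E\{\mathrm{Var}(h^\top u\mid\sigma,\mathsf m)\mid\mathsf m\}
&=\mathcal E\{h^\top\mathrm{Cov}(u\mid\mathsf m)h\mid\mathsf m\}\\
&\ge\mathrm{tr}\big(\mathrm{Cov}(u'\mid\mathsf m)\,\mathrm{Cov}(\sigma\mid\mathsf m)\big)\\
&\ge M\big(\det\mathrm{Cov}(u'\mid\mathsf m)\,\det\mathrm{Cov}(\sigma\mid\mathsf m)\big)^{1/M}\\
&\ge M(2\pi\mathrm e)^{-2}\exp(2\mathsf h_{\mathsf m}/M).
\end{aligned}
$$
The last two steps use the arithmetic–geometric mean inequality and the maximum-entropy property of the Gaussian law. There are at most $2^n$ transcripts, so
$$
\mathcal E\{\mathsf h_{\mathsf m}\}\ge\mathsf h(\sigma)+\tfrac12\log\big((2\pi\mathrm e)^M\det(L^\top L)\big)-n\log2.
$$
Apply Jensen's inequality and average over $\omega$. Comparing with the average of (9) over $\sigma$ gives the claim. $\square$
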